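# Blind Learning of Angular Power Maps from Four Base Stations: Oracle Inequalities without a Mobility Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blind radio map construction infers user locations from unlabeled channel reports, and its guarantees usually rest on a mobility model. This paper derives guarantees from the positions of the base stations (BSs) alone. We consider four BSs in the plane, no three collinear, whose reports are independent given the user location and depend on it only through the bearings. The user density is bounded above and below on a connected smooth region in general position. The beam patterns and the noise are arbitrary and unknown. We prove that, unless a bearing decoder collapses many users onto one spot, its true mean squared error is at most a geometric constant times its unlabeled triangulation residual. Blind learning over a finite decoder class therefore matches the best supervised bearing risk in the class, up to a constant factor and the usual complexity term. Four BSs are necessary. For injective Lipschitz patterns with at least three beams in Gaussian noise, the map is exactly identifiable at any signal-to-noise ratio (SNR). When the region avoids the lines joining the BSs, we give a polynomial-time algorithm. Its risk is $1+o(1)$ times that of supervised linear regression with unlimited labels, provided that this regression and the sample covariance are consistent.

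**Index Terms.** Angular power map, blind calibration, massive MIMO, localization, oracle inequality, web geometry.

## I. Introduction

An angular power map records the power that each beam of each BS delivers to each location. A cellular network collects beam powers in large numbers, but it seldom knows where they were measured. Blind construction aims to recover the missing locations from the reports themselves.

Existing approaches draw mainly on the motion of the user. The work of Xing and Chen [1] fits Gaussian-shaped beams jointly with a Gauss–Markov trajectory. Its theory consists of Cramér–Rao bounds for rectilinear motion with one antenna and given propagation parameters, and its algorithm has no global guarantee. The sequel [2] derives related bounds for unbiased angle measurements. The work [3] identifies a smooth injective map up to an isometry when the hidden chain has a radial transition kernel. Channel charting [4] learns an embedding of the reports, and the study [5] uses access point positions to place it in physical coordinates, with experimental validation. Sensor registration [6] needs no labels, but it estimates finitely many biases of an otherwise known sensor.

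This leaves two questions. *(i) With unknown beam patterns and unknown mobility, does a good fit to unlabeled data imply correct locations? (ii) How much accuracy is lost by having no labels?*

We answer both for reports that depend on the bearing, as the relative beam powers in [1] do. Four bearings have only two degrees of freedom, since the four sight lines must meet. We show that this redundancy determines the calibration of all four BSs in a stable way.

Several ingredients have precedents. An injective map of the projective plane that sends the lines of four generic pencils onto lines is projective [7], and Ceva's theorem gives an additive relation among three pencils [8]. We need a stable form of these facts, with a linear $L^2$ bound, for maps that are only measurable. It is analogous to the rigidity estimate of [9]. Agreement between conditionally independent views was used to bound classification error in [10]. Our eigenproblem is a smallest additive principal component [11], and its analysis borrows the compactness criterion of [12] and the superconvergence argument for Galerkin eigenvectors [13]. The closest learning result that we know is [14], which removes unknown invertible distortions from a noiseless linear mixture through an additive equation. It assumes smoothness, and its finite-sample theorem bounds second derivatives of the remaining distortion.

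The contributions are as follows.

- We show that the unlabeled triangulation residual and the true bearing risk are equivalent for all decoders that do not collapse (Theorem 1). The constant does not depend on the patterns, the number of antennas, or the noise. This gives an oracle inequality for blind learning over finite classes (Theorem 4).
- We show that, without further side information, four BSs with no three collinear are necessary (Theorem 2). For injective Lipschitz patterns with at least three beams in Gaussian noise, they identify the whole map at any SNR (Theorem 3).
- For regions that avoid the lines joining the BSs, we reduce calibration to two eigenproblems and a four-parameter fit. When supervised regression and the sample covariance are consistent, the result agrees with the supervised solution to first order (Theorems 5 and 6).

Section II gives the model. Section III states the fundamental limits, Section IV develops the algorithms, and Section V gives two examples. Section VI concludes, and the appendices contain the proofs.

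## II. System Model

### A. Geometry and Measurement Models

The BSs are at known sites $o_1,\dots,o_4\in\mathbb R^2$. Users are sought in a compact set $\Omega$ that contains no site. The bearing of $x$ from BS $q$ is
$$b_q(x)=\frac{x-o_q}{|x-o_q|},\qquad b=(b_1,\dots,b_4)\in\mathbb R^8 .$$
A *baseline* is a line through two sites. A *snapshot* consists of a hidden location $x$ and four reports $y_1,\dots,y_4$, with values in arbitrary measurable spaces. We use the following conditions.

- **(A1)** No three sites are collinear.
- **(A2)** The density of $x$ lies in $[\rho_0,\rho_1]\subset(0,\infty)$ on a connected open set $D$ and vanishes elsewhere. The set $D$ has a $C^1$ boundary, $\bar D\subset\operatorname{int}\Omega$, and no baseline is tangent to $\partial D$.
- **(A3)** Given $x$, the four reports are independent.
- **(A4)** The law of $y_q$ given $x$ depends only on $b_q(x)$.

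The region $D$ may have holes and may cross baselines. For instance, it may be a network of roads of positive width. A constant is called *geometric* if it depends only on the sites, $\Omega$, $D$, $\rho_0$ and $\rho_1$.

The main example is the vector of $M$ beam powers in dB,
$$Y_q=a_q\mathbf 1+g_q(b_q(x))+\sigma_q\xi_q,\qquad \mathbf 1^{\mathsf T}g_q=0. \tag{1}$$
The $\xi_q$ are independent standard Gaussian vectors, independent of $(x,a_1,\dots,a_4)$. The integrable level $a_q$ contains path loss, shadowing, transmit power and mean beam gain, and it may depend on $x$ in any way. The likelihood of [1] has this form. If $\Pi$ is the orthogonal projection onto $\mathbf 1^\perp$, then the reports $y_q=\Pi Y_q$ satisfy (A3) and (A4). The angular power map is $x\mapsto\mathbb E[Y_q\mid x]$.

### B. Decoders and Risks

A *decoder* consists of four measurable maps $h_q$ from reports to the closed unit disc. We write $h=(h_q(y_q))_q\in\mathbb R^8$. It locates the user by triangulation,
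$$\hat x\in\arg\min_{z\in\Omega}|h-b(z)|,$$
with a measurable choice of minimizer. Define
$$L(h)=\mathbb E|h-b(x)|^2,\qquad R(h)=\mathbb E|h-b(\hat x)|^2 .$$
Estimating the *risk* $L$ directly requires labels, whereas estimating the *residual* $R$ does not. Always $R\le L$. Departures from (A4) are measured by
$$\Delta(h)=\sum_q\mathbb E\,\big|\,\mathbb E[h_q\mid x]-\mathbb E[h_q\mid b_q(x)]\,\big|^2,$$
which vanishes under (A4).

Under (A1), any three bearings form an injective immersion of the plane without the sites, because a failure would put three sites on one line. Hence they form a bi-Lipschitz map on $\Omega$. In particular, $\mathbb E|\hat x-x|^2\le CL(h)$.

### C. Ceva Coordinates

For $i\le3$, let $p_i$ be the affine function that vanishes at the two sites $o_j$ with $j\le 3$, $j\neq i$, and has $p_i(o_4)=1$. The six baselines are the lines $p_i=0$ and $p_i=p_j$. They cut the plane into open convex *chambers*. Put
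$$s_1=\ln\Big|\frac{p_2}{p_3}\Big|,\qquad s_2=\ln\Big|\frac{p_3}{p_1}\Big|,\qquad s_3=\ln\Big|\frac{p_1}{p_2}\Big| .$$
On a chamber, $s_q$ is a smooth reparametrization of $b_q$, and any two of the $s_q$ are global coordinates. Ceva's theorem reads
$$s_1+s_2+s_3=0. \tag{2}$$
The triple of BSs $(1,2,4)$ has its own coordinates, which also sum to zero:
$$\tilde s_1=\ln\Big|\frac{p_2-p_3}{p_3}\Big|,\quad \tilde s_2=\ln\Big|\frac{p_3}{p_1-p_3}\Big|,\quad \tilde s_4=\ln\Big|\frac{p_1-p_3}{p_2-p_3}\Big| .$$
If $\varsigma$ is the sign of $p_2/p_3$ on the chamber, the two triples are linked by
$$\tilde s_1=\psi_\varsigma(s_1),\qquad \psi_\varsigma(s)=\ln|\varsigma e^s-1|. \tag{3}$$
The four triples give twelve Ceva coordinates in all, up to signs and additive constants.

## III. Fundamental Limits

### A. The Residual Controls the Error

A decoder that sends every user to one point has zero residual, so some condition must exclude collapse. Tile the plane by squares of side $\delta$. A decoder is *$(\delta,\kappa)$-spread* if each square contains $\hat x$ with probability at most $\kappa$. This property can be checked without labels.

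**Theorem 1.** *Assume (A1)–(A3). There is a geometric constant $\kappa>0$ with the following property. For each $\delta>0$ there is a constant $C$, depending only on $\delta$ and the geometric data, such that every $(\delta,\kappa)$-spread decoder satisfies*
$$L(h)+\mathbb E|\hat x-x|^2\le C\,\big(R(h)+\Delta(h)\big). \tag{4}$$
*In particular, $R(h)\le L(h)\le CR(h)$ under (A4).*

*Proof.* See Appendix B. ∎

Neither the channel nor the decoder has to be continuous or injective. No rotation, scale or other ambiguity remains. The theorem also bounds the error of the map: the joint law of the estimated location and the report is within Wasserstein-2 distance $\sqrt{C(R+\Delta)}$ of the correctly labeled law, under any product metric.

### B. Four BSs Are Necessary

**Theorem 2.** *Consider finitely many sites outside $\Omega$ such that every four of them include three collinear ones. This covers any three sites. For every model satisfying (A2)–(A4), there is another such model with the same law of reports in which the user is at $\Gamma(x)$, where $\Gamma(x)\ne x$ almost everywhere. Every blind rule has mean squared location error at least $\frac14\mathbb E|\Gamma(x)-x|^2$ in one of the two models, for any amount of data.*

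*Proof.* See Appendix C. ∎

This holds even if each report determines its bearing exactly, so that the supervised risk is zero. Such deployments need side information, such as a path loss law or a mobility model.

### C. Exact Identification at Any SNR

Bound (4) is informative when good decoders exist. With Gaussian noise, the map is determined even when every single report is poor.

**Theorem 3.** *Assume (A1). Consider two models of the form (1) with $M\ge3$, each satisfying (A2), possibly with different regions. Suppose that in both models each $g_q$ is Lipschitz and injective on $b_q(\Omega)$. If the models give the same law of $(Y_1,\dots,Y_4)$, then they have the same noise levels and the same user distribution, and their angular power maps agree almost everywhere on $D$.*

*Proof.* See Appendix D. ∎

This does not conflict with the error floor found in [1] for BSs in a limited region. That floor concerns one trajectory that leaves the network, whereas here the region is sampled repeatedly.

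## IV. Algorithm Design

We now have $T$ unlabeled snapshots. The risk of a learned rule is evaluated on a fresh snapshot.

### A. Residual Minimization

Take $\kappa$ from Theorem 1, and define $\delta$ by $9\rho_1\delta^2=\kappa/8$. Let $\mathcal H$ be a finite class of decoders, such as neural networks with quantized weights. Discard each decoder that puts more than a fraction $\kappa/2$ of the $T$ estimated locations in one square. Let $\hat h$ minimize the empirical residual among the rest, and choose it arbitrarily if none remains.

**Theorem 4.** *Assume (A1)–(A3) and independent snapshots. There is a geometric constant $C$ such that, with probability at least $1-\beta$,*
$$L(\hat h)+\mathbb E|\hat x-x|^2\le C\Big(\min_{h\in\mathcal H}L(h)+\frac{\ln(2|\mathcal H|/\beta)}T+\max_{h\in\mathcal H}\Delta(h)\Big).$$

*Proof.* See Appendix E. ∎

Under (A4), this is the standard guarantee for supervised empirical risk minimization, up to the constant. The minimization is nonconvex in general. We next give an efficient method for regions that lie in one chamber.

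### B. Calibration by an Eigenvector

Let $\mathcal F_q$ be the space of centered square-integrable functions of $b_q(x)$. On $\mathcal F_1\oplus\mathcal F_2\oplus\mathcal F_3$, define
$$(\mathcal Kf)_q=\sum_{r\le 3,\ r\ne q}\mathbb E[f_r\mid b_q(x)].$$

**Proposition 1 (Spectral gap).** *Assume (A1), (A2), and that $\bar D$ lies in a chamber. Then $\mathcal K$ is compact. There is a geometric constant $\lambda\in(0,1]$ such that all square-integrable functions $f_q$ of $b_q(x)$ satisfy*
$$\operatorname{Var}(f_1+f_2+f_3)\ge\lambda\min_{c\in\mathbb R}\sum_{q\le3}\operatorname{Var}(f_q-cs_q).$$

*Proof.* See Appendix A. ∎

Let $z_q$ be a finite vector of square-integrable features of $y_q$, with nonsingular covariance. In place of (A3) and (A4), we need only a consequence of them.

- **(A5)** Each $\mathbb E[z_q\mid x]$ is a function of $b_q(x)$, and the vectors $z_1,\dots,z_4$ are mutually uncorrelated given $x$.

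This condition allows the noise level to vary with distance.

Let $V_q$ be the span of the centered entries of $z_q$, and let $P_q$ be the orthogonal projection onto $V_q$ in $L^2$. Linear regression with unlimited labels gives the predictor $s_q^*=\mathbb Es_q+P_qs_q$. With $P=P_1\oplus P_2\oplus P_3$, put
$$\varepsilon^2=\sum_{q\le3}\mathbb E(s_q^*-s_q)^2,\qquad S^2=\sum_{q\le3}\operatorname{Var}s_q,\qquad \eta=\|(I-P)\mathcal K\|\le2 .$$

Let $\hat\Sigma$ be the sample covariance of $(z_1,z_2,z_3)$, and let $\hat\Sigma_{\rm d}$ be its block-diagonal part. Guided by (2), we compute the generalized eigenvector
$$\hat w=(\hat w_1,\hat w_2,\hat w_3)\in\arg\min_{w\neq0}\frac{w^{\mathsf T}\hat\Sigma w}{w^{\mathsf T}\hat\Sigma_{\rm d}w}. \tag{5}$$
We ask of the sample only that every affine function $G$ of $(z_1,\dots,z_4)$, with sample values $G_t$, satisfy
$$(1-\tau)\,\mathbb EG^2\le\frac1T\sum_{t=1}^TG_t^2\le(1+\tau)\,\mathbb EG^2. \tag{6}$$

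**Theorem 5.** *Assume (A1), (A2), (A5), and that $\bar D$ lies in a chamber. Suppose that $\varepsilon^2\le\lambda S^2/25$ and that (6) holds with $\tau\le1/3$. Then there are numbers $c,m_1,m_2,m_3$ such that $Z_q=c\,\hat w_q^{\mathsf T}z_q+m_q$ satisfies*
$$\sum_{q\le3}\mathbb E(Z_q-s_q^*)^2\le\Big(\frac{4\eta}\lambda+8\sqrt{\frac\tau\lambda}\Big)^2\varepsilon^2 .$$

*Proof.* See Appendix F. ∎

The theorem is deterministic, so it applies to any collection of trajectories whose reports satisfy (6).

### C. Scale and Offsets from the Fourth BS

The nonlinear relation (3) determines the remaining numbers. Suppose that we know a compact convex subset $K$ of a chamber with $\bar D\subset\operatorname{int}K$. Let $J=s_1(K)$, and let $\bar\psi$ be a smooth compactly supported function equal to $\psi_\varsigma$ near $J$. Fix a constant $A$ larger than $\operatorname{sd}(s_1)$, $1/\operatorname{sd}(s_1)$, $\operatorname{sd}(\tilde s_1)$ and $|\mathbb E\tilde s_1|$. A sufficiently large geometric constant will do.

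**Algorithm 1 (Blind calibration of BS 1).**

1. Solve (5). Shift and scale $\hat w_1^{\mathsf T}z_1$ to have sample mean $0$ and sample variance $1$, and call the result $\alpha$.
2. Repeat step 1 with the triple $(1,2,4)$ to obtain $\tilde\alpha$.
3. Minimize $\sum_t\big(\bar\psi(c\alpha_t+a)-\tilde c\,\tilde\alpha_t-\tilde a\big)^2$ over a grid of mesh $1/T$ in the set where $a\in J$, $1/A\le|c|\le A$ and $|\tilde c|,|\tilde a|\le A$.
4. Output $\hat s_1=c\alpha+a$ at the minimizer.

The running time is polynomial in $T$ and the number of features, and no initialization is needed. Relabeling the BSs gives an estimate $\hat s$ of each of the twelve Ceva coordinates $s$. Let $\bar\varepsilon^2=\sum_s\mathbb E(s^*-s)^2$ be their total supervised risk.

**Theorem 6.** *Fix the sites and the user distribution, with (A1), (A2) and $\bar D\subset\operatorname{int}K$ as above. Consider a sequence of channels and features satisfying (A5), with $T\to\infty$ independent snapshots. Suppose that*

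*(i) $P_qf\to f$ in $L^2$ for every $f\in\mathcal F_q$ and every $q$;*

*(ii) (6) holds with probability tending to one for some $\tau\to0$.*

*Then $\|\hat s-s^*\|_{L^2}=o_P(\bar\varepsilon)+O_P(1/T)$ for each Ceva coordinate, and*
$$\sum_s\mathbb E(\hat s-s)^2=(1+o_P(1))\,\bar\varepsilon^2+O_P(T^{-2}).$$

*Proof.* See Appendix G. ∎

Condition (i) says that supervised regression on the features is consistent, and no rate is required. Under these conditions, labels give no first-order gain. Any Lipschitz rule that converts the coordinates into a location returns the same answer for blind and supervised inputs, up to $o_P(\bar\varepsilon)+O_P(1/T)$ in root mean square.

## V. Examples

### A. Best-Beam Indices

Assume (A1) and (A2). Suppose that each BS reports only which of $M$ angular sectors contains the user. The sectors have width $O(1/M)$, and their boundaries and order are unknown. Let $\mathcal H$ consist of all lookup tables from indices to $M$ equally spaced directions. Then $\ln|\mathcal H|=4M\ln M$ and $\min L=O(M^{-2})$. Theorem 4 gives a mean squared location error of $O(M^{-2}+M\ln M/T)$ at any fixed confidence level.

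### B. Gaussian Beams at a Fixed SNR

Take the geometry of Theorem 6 and model (1), with the beam shape $\omega\exp(-\eta_0(\phi-\phi_m)^2)$ of [1]. Here $\phi$ is a continuous branch of the bearing angle on $\bar D$. Let the $M$ centers $\phi_m$ be equally spaced in a fixed interval, and fix $\omega,\eta_0,\sigma_q>0$. The algorithm knows none of this. Let $z_q$ be $\Pi Y_q$, written in an orthonormal basis of $\mathbf 1^\perp$. We check that Theorem 6 applies when $M\to\infty$ and $T/(M\ln M)\to\infty$.

For (i), take a continuous function $w$ with zero integral over the interval of centers. The weights $w(\phi_m)/M$ give linear functions of $z_q$ that converge in $L^2$ to a fixed nonzero multiple of $\int w(v)e^{-\eta_0(\phi-v)^2}dv$. Suppose that $f\in\mathcal F_q$ is orthogonal to all these limits. Then $v\mapsto\mathbb E[fe^{-\eta_0(\phi-v)^2}]$ is constant on an interval. It is analytic and vanishes at infinity, so it is zero, and the Fourier transform gives $f=0$. The centered limits are thus dense in $\mathcal F_q$, which proves (i).

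For (ii), we use Rudelson's inequality [15]. For $T$ independent copies of an isotropic vector $X$ of dimension at most $T$, the expected operator norm error of the sample second moment is at most $C\sqrt{\ln T/T}\,(\mathbb E|X|^{\ln T})^{1/\ln T}$, provided that this quantity is below one. The covariance of the stacked features is at least $\min_q\sigma_q^2\,I$. For the whitened features together with the constant $1$, the bound is therefore $O(\sqrt{(M+\ln T)\ln T/T})$, which tends to zero.

Finally, a predictor $w^{\mathsf T}z_q$ whose variance is bounded below has $|w|^2\ge c/M$, so $\bar\varepsilon^2\ge c'/M$. The term $T^{-2}$ is then negligible. Hence the ratio of the blind risk to the supervised risk tends to one in probability, at every fixed SNR.

## VI. Conclusion

Under (A1)–(A4), the unlabeled triangulation residual of a spread decoder is equivalent to its true bearing risk. Four BSs with no three collinear are necessary and sufficient for blind learning to keep pace with supervised learning in this model. Within one chamber, an eigenvector method matches consistent supervised linear regression to first order.

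The results have limits. All four BSs must observe the user, and the benchmark is supervised decoding of each bearing, so one poor BS weakens the bounds. Range-dependent multipath enters only through $\Delta$, which we do not estimate from unlabeled data. The constant in Theorem 1 comes from a compactness argument and is not explicit. We have not obtained a polynomial-time method for regions that cross baselines, and we report no experiments.

## Appendix A: Proof of Proposition 1

Let $\varrho_q$ and $\varrho_{qr}$ be the densities of $s_q$ and $(s_q,s_r)$. The density $\varrho_{qr}$ is bounded, and $\varrho_q$ is locally bounded below on the open interval $s_q(D)$.

At any $x\in\bar D$, the sight lines from $o_q$ and $o_r$ are distinct, so at least one of them enters $D$ near $x$. Thus $s_q(x)\in s_q(D)$ or $s_r(x)\in s_r(D)$. By compactness, $\max(\varrho_q(s_q),\varrho_r(s_r))$ is bounded below on $D$. It follows that
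$$\iint\frac{\varrho_{qr}^2}{\varrho_q\varrho_r}\le C\,\mathbb E\Big[\frac1{\varrho_q(s_q)}+\frac1{\varrho_r(s_r)}\Big]=C\big(|s_q(D)|+|s_r(D)|\big)<\infty .$$
So $\mathcal K$ is Hilbert–Schmidt.

For centered $f$, we have $\mathbb E(\sum_qf_q)^2=\langle f,(I+\mathcal K)f\rangle$. The self-adjoint operator $I+\mathcal K$ is nonnegative and $\mathcal K$ is compact. Hence it is bounded below on the orthogonal complement of its kernel.

An element of the kernel satisfies $f_1(s_1)+f_2(s_2)+f_3(-s_1-s_2)=0$ almost everywhere on a connected open set, with locally integrable $f_q$. Applying $\partial_1\partial_2$ in the sense of distributions shows that $f_3$ is affine on $s_3(D)$, with some slope $c$. Applying $\partial_1$ and $\partial_2$ shows that $f_1$ and $f_2$ are affine with the same slope. The kernel is therefore spanned by $(s_q-\mathbb Es_q)_{q\le3}$.

Variances under (A2) lie between $\rho_0|D|$ and $\rho_1|D|$ times those under the uniform law on $D$. Hence $\lambda$ can be taken geometric. ∎

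## Appendix B: Proof of Theorem 1

We first show that the curve (3) is rigid. Write $\theta=(c,a,\tilde c,\tilde a)$ and $\theta_0=(1,0,1,0)$.

**Lemma 1.** *(i) Suppose that $c\ne0$ and that $\psi_{\varsigma'}(cs+a)=\tilde c\,\psi_\varsigma(s)+\tilde a$ on an interval where both sides are finite. Then $\varsigma'=\varsigma$ and $\theta=\theta_0$.*

*(ii) The functions $s\psi_\varsigma'$, $\psi_\varsigma'$, $\psi_\varsigma$, $1$ are linearly independent on every interval where they are finite.*

*Proof.* We have $\psi'_\varsigma=1/(1-\varsigma e^{-s})$. Differentiating the identity in (i) gives
$$c-c\varsigma e^{-s}=\tilde c-\tilde c\varsigma'e^{-a}e^{-cs}.$$
Distinct exponentials are linearly independent, so $c=\tilde c=1$ and $\varsigma'e^{-a}=\varsigma$. This proves (i).

For (ii), differentiate $(k_1s+k_2)\psi'+k_3\psi+k_4=0$ and use $\psi''=\psi'/(1-\varsigma e^s)$. The result is $(k_1+k_3)(1-\varsigma e^s)+k_1s+k_2=0$, so all $k_i$ vanish. ∎

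The main step is deterministic. Let $u:D\to\Omega$ be measurable, and let $H_q$ be Borel maps from the unit circle to the unit disc. Put
$$H(x)=\big(H_q(b_q(x))\big)_q,\qquad e(x)=|b(u(x))-H(x)| .$$

**Lemma 2.** *There is a disc $B_0\subset D$ with the following property. Every sequence $(u_n,H_n)$ with $\epsilon_n=\|e_n\|_{L^2(D)}\to0$ has a subsequence along which either*

*(a) $u_n$ converges in measure on $B_0$ to a constant, or*

*(b) $\|u_n-\mathrm{id}\|_{L^2(D)}=O(\epsilon_n)$.*

*Proof.* Choose concentric discs $B_0\subset B\subset B_1$, with $\bar B_1$ contained in $D$ and in a chamber. For $q\neq r$, let $w_{qr}(x,x')$ be the point $w$ with $b_q(w)=b_q(x)$ and $b_r(w)=b_r(x')$. Any two bearings are local coordinates. We can therefore choose the radii so that every $w_{qr}$ maps $B\times B$ into $B_1$, and $B_0\times B_0$ into $B$.

For independent uniform $x,x'$ in $B$ or in $B_0$, the point $w=w_{qr}(x,x')$ has a bounded density. Moreover,
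$$\begin{aligned}|b_q(u(x))-b_q(u(w))|&\le e(x)+e(w),\\ |b_r(u(w))-b_r(u(x'))|&\le e(w)+e(x').\end{aligned} \tag{7}$$
Assume that no subsequence satisfies (a). We pass to subsequences freely and prove (b).

*Step 1: The image of $B$ stays away from the baselines.* Let $\nu$ be a unit normal to the baseline through $o_1$ and $o_2$, and let $\ell(z)=\nu\cdot(z-o_1)$.

Suppose that $\ell(u_n)\to0$ in measure on $B$. Each of $b_3$ and $b_4$ is injective on the compact set $\Omega\cap\{\ell=0\}$. Hence two points of $\Omega$ that are close to this set and have nearly the same value of $b_3$, or of $b_4$, are close to each other. Applying (7) with $w_{34}$ gives $u_n(x)-u_n(x')\to0$ in measure on $B_0\times B_0$. This yields (a) along a subsequence, which was excluded.

So, after changing the sign of $\nu$ if necessary, there are $a>0$ and sets $A_n\subset B$ of area at least $a$ on which $\ell(u_n)\ge a$.

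For $q=1,2$ we have $\ell(z)=|z-o_q|\,\nu\cdot b_q(z)$. Thus the positive parts $\ell^+$, $(\nu\cdot b_1)^+$ and $(\nu\cdot b_2)^+$ are comparable on $\Omega$. Applying (7) with $w=w_{12}$ gives
$$\ell^+(u(x'))\le C_1\big[\ell^+(u(x))+e(x)+e(w)+e(x')\big].$$
Let $N_n$ be the set of $x\in B$ with $\ell(u_n(x))<a/(2C_1)$. On $N_n\times A_n$, the three error terms sum to at least $a/(2C_1)$. Chebyshev's inequality gives $|N_n|=O(\epsilon_n^2)$.

Repeat this for all six baselines. Outside a set of area $O(\epsilon_n^2)$, the map $u_n$ sends $B$ into a fixed compact subset $K_0$ of one chamber. This need not be the chamber that contains $B$. During Step 2, we redefine $u_n$ on the exceptional set to be a fixed point of $K_0$. This changes $u_n$ and $e_n$ by $O(\epsilon_n)$ in $L^2(B)$.

*Step 2: The bound holds on $B$.* Norms in this step are those of $L^2(B)$. On $K_0$ we have $s_q=S_q\circ b_q$, where $S_q$ extends to a Lipschitz function on $\mathbb R^2$. The function $f_q=S_q\circ H_{q,n}\circ b_q$ depends only on $b_q(x)$, and $|f_q-s_q\circ u_n|\le Ce_n$. By (2), $\|f_1+f_2+f_3\|=O(\epsilon_n)$.

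Apply Proposition 1 to the uniform law on $B$. It gives $c_n$ such that, for each $q\le3$, the function $s_q\circ u_n-c_ns_q$ is within $O(\epsilon_n)$ of a constant. The same argument applies to the triple $(1,2,4)$. In particular,
$$\|s_1\circ u_n-c_ns_1-a_n\|+\|\tilde s_1\circ u_n-\tilde c_n\tilde s_1-\tilde a_n\|=O(\epsilon_n). \tag{8}$$
The vectors $\theta_n=(c_n,a_n,\tilde c_n,\tilde a_n)$ are bounded, so we may assume $\theta_n\to\theta$. If $c=0$, then $(s_1,s_2)\circ u_n$ tends to a constant, and (a) holds. Hence $c\ne0$.

Let $\varsigma$ and $\varsigma'$ be the signs of $p_2/p_3$ on $B$ and on $K_0$. Let $\chi$ be smooth, compactly supported, and equal to $\psi_{\varsigma'}$ near $s_1(K_0)$. By (3) and (8),
$$\|\chi(c_ns_1+a_n)-\tilde c_n\psi_\varsigma(s_1)-\tilde a_n\|=O(\epsilon_n). \tag{9}$$
By (8), the limit $cs_1+a$ maps $B$ into $s_1(K_0)$. Passing to the limit in (9) and applying Lemma 1(i) gives $\varsigma'=\varsigma$ and $\theta=\theta_0$. By Taylor's formula and Lemma 1(ii), the left side of (9) is eventually at least a constant times $|\theta_n-\theta_0|$. Hence $|\theta_n-\theta_0|=O(\epsilon_n)$.

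Since the signs agree, (8) now shows that $(p_2/p_3)\circ u_n$ is within $O(\epsilon_n)$ of $p_2/p_3$. A cyclic relabeling of BSs $1,2,3$ gives the same for $p_3/p_1$. These two ratios form an injective immersion off the baselines, so they form a bi-Lipschitz map on $K_0\cup\bar B$. Therefore $\|u_n-\mathrm{id}\|=O(\epsilon_n)$, and this also holds for the original $u_n$.

*Step 3: The bound spreads to $D$.* Call $x\in\bar D$ *good* if $\|u_n-\mathrm{id}\|_{L^2(N\cap D)}=O(\epsilon_n)$ for some neighborhood $N$ of $x$. Let $G_q$ be the set of bearings $b_q(x)$ of the good points $x\in D$. It is open.

We have $|H_q(b_q(x))-b_q(x)|\le e(x)+C|u(x)-x|$. Integrating in polar coordinates about $o_q$ shows that every direction in $G_q$ lies in an open arc on which $\|H_{q,n}-\mathrm{id}\|_{L^2}=O(\epsilon_n)$.

If $x_0\in\bar D$ is off the baseline through $o_q$ and $o_r$, then
$$|z-x|\le C\big(|b_q(z)-b_q(x)|+|b_r(z)-b_r(x)|\big)$$
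for all $z\in\Omega$ and all $x$ near $x_0$. For $z$ near $x_0$ this holds because the two bearings are local coordinates, and for other $z$ it holds by compactness. Taking $z=u_n(x)$ and integrating gives the following rule.

> $(\ast)$ A point of $\bar D$ is good if its bearings from $o_q$ and $o_r$ lie in $G_q$ and $G_r$, and it is off their baseline.

Let $U\subset D$ be an open disc that contains a good point $x_0$. Let $I_q$ be the component of $G_q\cap b_q(U)$ that contains $b_q(x_0)$. It is an open arc shorter than $\pi$. The set
$$W=\{x\in U: b_q(x)\in I_q\text{ for all }q\}$$
is nonempty, open and convex. Its boundary in $U$ lies on the at most eight lines that bound the four wedges $\{b_q\in I_q\}$.

Suppose that $W\ne U$. Then this boundary is infinite, so one of the lines, say $\mathcal L$, contains infinitely many of its points. Choose such a point $x$ that lies on none of the other lines and on no baseline different from $\mathcal L$. At least two sites $o_q,o_r$ are off $\mathcal L$. The point $x$ is in the closure of their wedges but not on their boundaries, so $b_q(x)\in I_q$ and $b_r(x)\in I_r$. By $(\ast)$, $x$ is good.

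Consequently, each $b_k(x)$ lies in $G_k\cap b_k(U)$ and in the closure of $I_k$, hence in $I_k$. This gives $x\in W$, a contradiction. So $W=U$. Since no three sites are collinear, $(\ast)$ shows that every point of $U$ is good.

The good points of $D$ thus form an open and closed subset that contains $B$. Hence all of $D$ is good.

Finally, let $x\in\partial D$. By (A2), the tangent at $x$ contains at most one site. At least three sight lines therefore enter $D$ near $x$, and two of them are distinct. So $x$ is good by $(\ast)$. A finite cover of $\bar D$ gives (b). ∎

*Proof of Theorem 1.* We first remove the randomness of the reports. Any three bearings are bi-Lipschitz on $\Omega$, so there is a Lipschitz map $\Lambda_q$ on $\mathbb R^6$ with $b_q=\Lambda_q(b_{-q})$ on $\Omega$. Here the subscript $-q$ denotes the other three components. Comparing with $b(\hat x)$ gives
$$\mathbb E|h_q-\Lambda_q(h_{-q})|^2\le CR .$$
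Given $x$, the two terms are independent by (A3). Hence $\mathbb E|h_q-\mathbb E[h_q\mid x]|^2\le CR$. With $H_q(b_q(x))=\mathbb E[h_q\mid b_q(x)]$, we obtain
$$\mathbb E|h-H(x)|^2\le CR+\Delta .$$

Let $u(x)$ be a measurable minimizer of $|H(x)-b(z)|$ over $z\in\Omega$. Then
$$e\le|H-h|+|h-b(\hat x)|,\qquad |\hat x-u(x)|\le C\big(|b(\hat x)-h|+|h-H|+e\big).$$
Therefore, with a geometric constant,
$$\|e\|_{L^2(D)}^2+\mathbb E|\hat x-u(x)|^2\le C(R+\Delta). \tag{10}$$

Set $\kappa=\rho_0|B_0|/5$, and suppose that (4) fails for some $\delta$. Then there are models with the same geometric data, and $(\delta,\kappa)$-spread decoders, such that
$$L_n+\mathbb E|\hat x_n-x|^2>n(R_n+\Delta_n). \tag{11}$$
The left side is bounded, so $R_n+\Delta_n\to0$. By (10), Lemma 2 applies.

In case (a), (10) shows that $\hat x_n$ lies within $\delta/3$ of a fixed point with probability at least $\rho_0|B_0|-o(1)$. Such a disc meets at most four squares, so one square eventually has probability above $\kappa$. This contradicts the spread condition.

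In case (b), (10) gives $\mathbb E|\hat x_n-x|^2=O(R_n+\Delta_n)$. Since $L\le2R+C\,\mathbb E|\hat x-x|^2$, this contradicts (11). ∎

## Appendix C: Proof of Theorem 2

All sites but at most one lie on a line. This is clear for at most three sites. Otherwise some line contains three sites. If two sites were off that line, their baseline would miss at least two sites on it, and these four sites would have no three collinear.

Write the line as $\{p=0\}$ with $p$ affine. Let $o$ be the remaining site, or any point off the line if there is none, and normalize $p(o)=1$. For small $k\neq0$, define
$$\Gamma(x)=\frac{x+kp(x)\,o}{1+kp(x)} .$$
This projective map fixes only $o$ and the points of the line. It maps $\bar D$ diffeomorphically into $\operatorname{int}\Omega$ and preserves every baseline, so the law of $\Gamma(x)$ satisfies (A2).

For each site,
$$(1+kp(x))(\Gamma(x)-o_q)=x-o_q+kp(x)(o-o_q).$$
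The right side is an invertible linear function of $x-o_q$, because either $p(o_q)=0$ or $o_q=o$. Hence $b_q\circ\Gamma=\gamma_q\circ b_q$ on $D$, where $\gamma_q$ is a homeomorphism of the circle.

In the second model, let BS $q$ respond to the bearing $v$ as it responds to $\gamma_q^{-1}(v)$ in the first. A user at $\Gamma(x)$ then produces the same reports as a user at $x$ did before, along any trajectory. The error bound follows from $|\Gamma(x)-x|^2\le2|\hat x-x|^2+2|\hat x-\Gamma(x)|^2$. ∎

## Appendix D: Proof of Theorem 3

Mark the second model by primes. Suppose that $\sigma_q>\sigma_q'$. Comparing the characteristic functions of $\Pi Y_q$ shows that the law of $g_q'(b_q(x'))$ is a convolution with a nondegenerate Gaussian on $\mathbf 1^\perp$. It therefore has a density on a space of dimension $M-1\ge2$. This is impossible for a law carried by a Lipschitz image of a subset of the circle. By symmetry, $\sigma_q=\sigma_q'$.

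Cancelling the Gaussian factors shows that the noiseless vectors $(a_q\mathbf 1+g_q(b_q(x)))_q$ have the same law in the two models.

Apply Theorem 1 to the first user distribution with the noiseless reports $g_q(b_q(x))$. Let $h_q$ be the inverse of $g_q'$ on $g'_q(b_q(\Omega))$, and zero elsewhere. Then $h$ has the law of $b(x')$. Hence $R=\Delta=0$, and $\hat x$ has the law of $x'$. That law has a bounded density, so the decoder is $(\delta,\kappa)$-spread for small $\delta$. Theorem 1 gives $\hat x=x$ almost surely.

The location is thus the same function of the noiseless vector in both models. So the joint laws of the location and the noiseless vector agree, which proves the remaining claims. ∎

## Appendix E: Proof of Theorem 4

Let $h^*$ minimize $L$ over $\mathcal H$, and let $k=\ln(2|\mathcal H|/\beta)/T$. The left side of the claim is bounded. We may therefore assume that $L(h^*)$ and $k$ are below a small geometric constant.

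The estimate produced by $h^*$ lies in any given square with probability at most
$$9\rho_1\delta^2+\mathbb P(|\hat x-x|>\delta)\le\kappa/8+CL(h^*)/\delta^2\le\kappa/4 .$$
Only finitely many squares meet $\Omega$. By Hoeffding's inequality and a union bound, with probability at least $1-\beta/2$, all empirical square frequencies are within $\kappa/4$ of their means. On this event $h^*$ is retained, and every retained decoder is $(\delta,\kappa)$-spread.

The squared residuals lie in $[0,16]$. By Bernstein's inequality, with probability at least $1-\beta/2$, the empirical residual satisfies $|\hat R(h)-R(h)|\le R(h)/2+Ck$ for all $h\in\mathcal H$. On both events,
$$R(\hat h)\le3R(h^*)+4Ck\le3L(h^*)+4Ck .$$
Theorem 1 completes the proof. ∎

## Appendix F: Proof of Theorem 5

For triples of centered random variables, write
$$\langle F,G\rangle=\sum_q\mathbb EF_qG_q,\qquad \mathcal A(F,G)=\mathbb E\Big[\sum_qF_q\sum_rG_r\Big],\qquad \mathcal A(F)=\mathcal A(F,F).$$
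Let $V=V_1\oplus V_2\oplus V_3$, $s^\circ=(s_q-\mathbb Es_q)_q$, $F^*=Ps^\circ$ and $e=s^\circ-F^*$. Then $\|e\|=\varepsilon$ and $\|F^*\|^2=S^2-\varepsilon^2$. By (2), $\mathcal A(F^*)=\mathcal A(e)\le3\varepsilon^2$.

Take $d\in V$ with $d\perp F^*$, and put $g=\mathbb E[d\mid x]$. By (A5), $g_q\in\mathcal F_q$. Also $\langle g,s^\circ\rangle=\langle d,s^\circ\rangle=\langle d,F^*\rangle=0$. Conditional uncorrelatedness and Proposition 1 give
$$\mathcal A(d)=\mathcal A(g)+\|d-g\|^2\ge\lambda\|d\|^2. \tag{12}$$

In $\mathcal A(d,e)$, the diagonal terms vanish because $e_q\perp V_q$. For $r\neq q$, (A5) gives $\mathbb E[d_re_q]=\mathbb E\big[\mathbb E[g_r\mid b_q]\,e_q\big]$. Hence
$$|\mathcal A(d,e)|=|\langle\mathcal Kg,e\rangle|=|\langle(I-P)\mathcal Kg,e\rangle|\le\eta\varepsilon\|d\|. \tag{13}$$

Let $\hat F\in V$ be the centered version of $(\hat w_q^{\mathsf T}z_q)_q$. Minimizing over additive constants shows that (6) also holds for variances. Put $k=(1+\tau)^2/(1-\tau)^2$, so that $k\le1+9\tau\le4$. Optimality in (5) gives
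$$\frac{\mathcal A(\hat F)}{\|\hat F\|^2}\le k\,\frac{\mathcal A(e)}{\|F^*\|^2}\le\frac{12\varepsilon^2}{S^2-\varepsilon^2}\le\frac\lambda2. \tag{14}$$

By (12), $\hat F$ is not orthogonal to $F^*$. Rescale it so that $\hat F=F^*+d$ with $d\perp F^*$. Then $\mathcal A(\hat F)=\mathcal A(d-e)$, and (14) yields
$$\mathcal A(d)-2\mathcal A(d,e)+\mathcal A(e)\le k\mathcal A(e)+\tfrac\lambda2\|d\|^2 .$$
With (12) and (13), this gives $\frac\lambda2\|d\|^2\le2\eta\varepsilon\|d\|+27\tau\varepsilon^2$. Therefore
$$\|d\|\le\big(4\eta/\lambda+\sqrt{54\tau/\lambda}\,\big)\varepsilon .$$
Take $Z_q=\hat F_q+\mathbb Es_q$. ∎

## Appendix G: Proof of Theorem 6

By (i), $\bar\varepsilon\to0$. The operator $\mathcal K$ is fixed and compact, and $I-P$ tends to zero strongly on $\mathcal F_1\oplus\mathcal F_2\oplus\mathcal F_3$. Hence $\eta\to0$, and the same holds for the other triples.

Write $s=s_1(x)$ and $\psi=\psi_\varsigma$. Theorem 5 gives affine functions $Z$ of $\alpha$ and $\tilde Z$ of $\tilde\alpha$ such that
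$$\zeta:=Z-s=d-e,\qquad \tilde\zeta:=\tilde Z-\psi(s)=\tilde d-\tilde e .$$
Here $e=s_1-s_1^*$ and $\tilde e=\tilde s_1-\tilde s_1^*$ are the supervised residuals. The terms $d,\tilde d$ are affine in $z_1$ and have $L^2$ norm $o_P(\bar\varepsilon)$.

Let $\langle\cdot,\cdot\rangle_T$ and $\|\cdot\|_T$ be the empirical inner product and norm. By (6) and Markov's inequality,
$$\|d\|_T+\|\tilde d\|_T=o_P(\bar\varepsilon),\qquad \|e\|_T+\|\tilde e\|_T=O_P(\bar\varepsilon). \tag{15}$$

*Consistency.* The sample means and standard deviations of $Z$ and $\tilde Z$ converge to those of $s_1$ and $\tilde s_1$. We can thus reparametrize step 3 of Algorithm 1 as the minimization of $\|r_\theta\|_T^2$, where
$$r_\theta=\bar\psi(cZ+a)-\tilde c\tilde Z-\tilde a .$$
With probability tending to one, the transformed grid contains a point within $O(1/T)$ of $\theta_0$ and lies in a fixed compact set $\Theta$. We can choose $\Theta$ so that, on it, $c\ne0$ and $\bar\psi=\psi$ near $c\,\mathbb Es+a$.

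By (15) and the uniform law of large numbers, $\|r_\theta\|_T^2$ converges in probability, uniformly on $\Theta$, to
$$\mathbb E\big(\bar\psi(cs+a)-\tilde c\psi(s)-\tilde a\big)^2 .$$
The point $\mathbb Es$ lies in the open interval $s_1(D)$. Lemma 1(i), applied near this point, shows that the limit vanishes only at $\theta_0$. Hence the minimizer $\hat\theta$ tends to $\theta_0$ in probability.

*The score is small.* Let $v=(s\psi'(s),\psi'(s),-\psi(s),-1)$. By Lemma 1(ii), $Q=\mathbb Evv^{\mathsf T}$ is positive definite. We have
$$\|r_{\theta_0}\|_T=O_P(\bar\varepsilon),\qquad r_{\theta_0}=\psi'(s)\zeta-\tilde\zeta+O(\zeta^2).$$
Let $f$ be a fixed bounded function of $b_1(x)$. By (i), the variable $\langle e,f\rangle_T$ has mean
$$\mathbb E\big[e\,(I-P_1)(f-\mathbb Ef)\big]=o(\bar\varepsilon),$$
and its standard deviation is $O(\bar\varepsilon/\sqrt T)$. The same holds for $\tilde e$. Together with (15), this gives $\langle r_{\theta_0},v\rangle_T=o_P(\bar\varepsilon)$.

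*The rate.* Since $\bar\psi$ is smooth and compactly supported, for $|\vartheta|\le1/2$ we have
$$|r_{\theta_0+\vartheta}-r_{\theta_0}-\vartheta\cdot v|\le C|\vartheta|\big(|\vartheta|+|\zeta|+|\tilde\zeta|\big).$$
Consequently, for every random $\vartheta=o_P(1)$,
$$\|r_{\theta_0+\vartheta}\|_T^2-\|r_{\theta_0}\|_T^2=(1+o_P(1))\,\vartheta^{\mathsf T}Q\vartheta+|\vartheta|\,o_P(\bar\varepsilon).$$
Comparing $\hat\theta$ with the grid point nearest to $\theta_0$ gives $|\hat\theta-\theta_0|=o_P(\bar\varepsilon)+O_P(1/T)$.

Since $\hat s_1=\hat cZ+\hat a$, the same bound holds for $\|\hat s_1-s_1^*\|_{L^2}$. The other coordinates follow by relabeling. Finally, $\hat s-s^*$ is affine in the features of one BS, so it is orthogonal to $s^*-s$. The risk formula follows from the Pythagorean theorem. ∎

## References

[1] Z. Xing and J. Chen, "Blind construction of angular power maps in massive MIMO networks," arXiv:2510.07071, 2025.

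[2] Z. Xing and J. Chen, "Self-localizing radio mapping via spatially regularized Bayesian trajectory inference," arXiv:2512.13701.

[3] T. Dumont and S. Le Corff, "Nonparametric regression on hidden Φ-mixing variables: Identifiability and consistency of a pseudo-likelihood based estimation procedure," *Bernoulli*, vol. 23, 2017.

[4] C. Studer, S. Medjkouh, E. Gönültaş, T. Goldstein, and O. Tirkkonen, "Channel charting: Locating users within the radio environment using channel state information," *IEEE Access*, vol. 6, 2018.

[5] S. Taner, V. Palhares, and C. Studer, "Channel charting in real-world coordinates with distributed MIMO," arXiv:2406.13722, 2024.

[6] E. Taghavi *et al.*, "Multisensor–multitarget bearing-only sensor registration," arXiv:1603.03450, 2016.

[7] S. Artstein-Avidan and B. A. Slomka, "The fundamental theorems of affine and projective geometry revisited," arXiv:1604.01762, 2016.

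[8] W. Blaschke and G. Bol, *Geometrie der Gewebe*. Springer, 1938.

[9] G. Friesecke, R. D. James, and S. Müller, "A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity," *Comm. Pure Appl. Math.*, vol. 55, 2002.

[10] S. Dasgupta, M. L. Littman, and D. McAllester, "PAC generalization bounds for co-training," in *Proc. NIPS*, 2001.

[11] D. J. Donnell, A. Buja, and W. Stuetzle, "Analysis of additive dependencies and concurvities using smallest additive principal components," *Ann. Statist.*, vol. 22, 1994.

[12] L. Breiman and J. H. Friedman, "Estimating optimal transformations for multiple regression and correlation," *J. Amer. Statist. Assoc.*, vol. 80, 1985.

[13] I. Babuška and J. E. Osborn, "Finite element-Galerkin approximation of the eigenvalues and eigenvectors of selfadjoint problems," *Math. Comp.*, vol. 52, 1989.

[14] Q. Lyu and X. Fu, "Provable subspace identification under post-nonlinear mixtures," in *Proc. NeurIPS*, 2022.

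[15] M. Rudelson, "Random vectors in the isotropic position," *J. Funct. Anal.*, vol. 164, 1999.
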